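\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{A short proof of the convergence rate of MC-fPINNs for the inverse source problem of the fractional Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the convergence theorem of Sheng, Wu, Yang and Yuan for MC-fPINNs applied to the fractional inverse source problem. The proof rests on two identities. First, for a suitable kernel, a mollified step function is exactly a $\tanh$ network with two hidden layers. Second, the empirical loss is an average of ordinary sample means. No neural network approximation theorem, symmetrization, chaining or Rademacher chaos is used. For the original network sizes, the number of samples sufficient for accuracy $\varepsilon$ drops from order $\varepsilon^{-2-(23d+16)/(1-\zeta)}$ to order $\varepsilon^{-2-d/(1-\zeta)}\log(1/\varepsilon)$. We also account for the boundary constraint on the trial functions and for the bias caused by the radial cutoff.
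\end{abstract}

\section{Introduction}\label{sec:intro}
Recovering the source of a fractional Poisson equation from measurements of the solution requires many evaluations of a singular nonlocal operator. Guo et al.\ \cite{Guo} proposed to evaluate it by random sampling inside a physics-informed neural network, which is the MC-fPINN method. Hu et al.\ \cite{Hu} and Ma et al.\ \cite{Ma} later refined the quadrature.

Sheng et al.\ \cite{SWYY} applied MC-fPINNs to the inverse source problem, with one network for the solution and one for the source; see \cite{SYY} for evolution equations. Their main theorem \cite[Section 4.4]{SWYY} concerns an order $0<\alpha<1$, a solution $u^*\in H^2(\Omega)$ and a source $f^*\in H^1(\Omega)$. Under a boundedness assumption, it gives an excess loss below $\varepsilon$ when the depth, the number of nonzero weights, the weight bound and the sample size are
\begin{equation}\label{eq:original}
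\cD=C\log(d+1),\quad \cS=C\varepsilon^{-\frac{d}{1-\zeta}},\quad
\cB=C\varepsilon^{-\frac{9d+8}{2-2\zeta}},\quad
N=C(\tau)\,\varepsilon^{-\frac{23d+18-2\zeta}{1-\zeta}} .
\end{equation}
Here $0<\zeta<1$ is arbitrary, and $\tau$ (written $\epsilon$ in \cite{SWYY}) is the cutoff of the sampling radius. Their proof is the only one known to us. It takes the approximation error from the theorem of G\"uhring and Raslan \cite{GR}. For the statistical error it combines a Hoeffding decomposition, two symmetrizations, Dudley's entropy integral, a Rademacher chaos inequality and estimates of Jiao et al.\ \cite{Jiao}. We show that none of these tools is needed. Our contributions are the following.

\begin{itemize}
\item We write the approximating networks down explicitly. The mixed derivative $\partial_1\cdots\partial_d$ of one small $\tanh$ network is a probability density. By the fundamental theorem of calculus, its convolution with a step function is again a network. The approximation error then follows from the usual estimates for mollifiers.
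\item We bound the statistical error by splitting the double sum into cyclic diagonals, rounding the weights and applying Hoeffding's lemma once. The resulting Theorem \ref{thm:main} covers \eqref{eq:original}, as well as smaller networks and samples, and does not require $f^*\in H^1(\Omega)$.
\item We settle two points left implicit in \cite{SWYY}. The trial functions are assumed there to be bounded and to vanish on $\partial\Omega$, but this is not checked for the approximants. Ours have these properties by construction. Also, the operator with cutoff is identified there with the fractional Laplacian. We prove the bound for every cutoff under that identification, and for the exact operator up to a bias $O(\tau^{1-\alpha})$. A bias term cannot be avoided (Remark \ref{rem:bias}).
\end{itemize}

Several of the ideas are classical. Writing a $U$-statistic as an average of sample means is due to Hoeffding \cite[Section 5]{Hoeffding}, and Cl\'emen\c{c}on et al.\ \cite{CLV} used it for risk minimization. Counting sparse networks with rounded weights is standard \cite{BGKP,SH}. Our kernel is related to the neural network operators of Costarelli and Spigler \cite{CS}, to localization by a second hidden layer \cite{CLM}, and to the use of a nonvanishing derivative of the activation in \cite{Mhaskar}. Taking the grid finer than the kernel is an idea of Maz'ya and Schmidt \cite{MS}. We claim no new approximation rate; sharper ones for unconstrained $\tanh$ networks can be found in \cite{DLM,FW}. Beyond basic real analysis, we quote only Stein's extension theorem and Hoeffding's lemma.

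Section \ref{sec:pre} fixes the problem and the notation, and Section \ref{sec:method} describes the estimator. The whole proof is in Section \ref{sec:error}. Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Problem Setup}
Let $\Omega\subseteq[0,1]^d$ be a domain with smooth boundary. Let $0<\alpha<1$, which is the range in the boundedness assumption of \cite{SWYY}. The pair $(u^*,f^*)$ satisfies
\begin{equation}\label{eq:pde}
Lu^*=f^*\ \text{ in }\Omega,\qquad u^*=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
where, with the usual normalizing constant $C_{d,\alpha}>0$,
\[
Lu(x)=(-\Delta)^{\alpha/2}u(x)=\frac{C_{d,\alpha}}2\int_{\R^d}\frac{\Lambda_yu(x)}{|y|^{d+\alpha}}\,dy,
\qquad \Lambda_yu(x)=2u(x)-u(x+y)-u(x-y).
\]
Both functions are to be estimated from a measurement $u_d$ of $u^*$. We put $\rho(x)=\operatorname{dist}(x,\R^d\setminus\Omega)$. Since $\partial\Omega$ is smooth,
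\begin{equation}\label{eq:strip}
|\{x\in\Omega:\rho(x)\le t\}|\le C(\Omega)\,t\qquad(t>0).
\end{equation}

\subsection{Notations of Neural Networks and Function Spaces}
The class $\cN(\cD,\cS,\cB)$ consists of the $\tanh$ networks $\R^d\to\R$ with an affine output layer, at most $\cD$ hidden layers and at most $\cS$ nonzero weights, all bounded by $\cB$ in absolute value. Biases count as weights. Throughout, $\cD\ge2$ and $\cS\ge d$ are integers and $\cB\ge1$.

We write $\|\cdot\|_p$ for the norm of $L^p(\R^d)$, set $\|w\|_{W^{1,\infty}}=\max\{\|w\|_\infty,\|\nabla w\|_\infty\}$, and put $\delta_yw=w(\cdot+y)-w$. Recall that $\|\delta_yw\|_p\le\min\{2\|w\|_p,\,|y|\,\|\nabla w\|_p\}$. The two quoted results are the following.

\smallskip\noindent
\emph{Stein's extension theorem} \cite[Chapter VI, Theorem 5]{Stein}. There is a single linear extension operator that is bounded from $W^{k,p}(\Omega)$ to $W^{k,p}(\R^d)$ for all integers $k\ge0$ and all $1\le p\le\infty$. After multiplication by a fixed smooth function, the extensions are supported in $[-1,2]^d$.

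\smallskip\noindent
\emph{Hoeffding's lemma} \cite{Hoeffding}. If a random variable satisfies $|V|\le K$, then $\E e^{\lambda(V-\E V)}\le e^{\lambda^2K^2/2}$ for all $\lambda\in\R$.

\section{Methodology}\label{sec:method}
\subsection{The Loss Functions}
We recall the estimator of \cite{Guo,SWYY}. Fix $r_0>0$ and a cutoff $\tau\in[0,r_0]$. Let $P=(r,R,\xi)$ have independent components, with $r/r_0\sim\mathrm{Beta}(2-\alpha,1)$, $r_0/R\sim\mathrm{Beta}(\alpha,1)$ and $\xi$ uniform on $S^{d-1}$. With $r_\tau=\max\{r,\tau\}$, define
\[
A_Pu=k_1\frac{\Lambda_{r_\tau\xi}u}{r_\tau^2}+k_2\Lambda_{R\xi}u,\qquad
k_1=\frac{C_{d,\alpha}|S^{d-1}|r_0^{2-\alpha}}{2(2-\alpha)},\quad
k_2=\frac{C_{d,\alpha}|S^{d-1}|r_0^{-\alpha}}{2\alpha},
\]
and let $L_\tau u=\E A_Pu$. Polar coordinates give $L_0=L$. All trial functions will vanish outside $\Omega$, so the boundary terms in the losses of \cite{SWYY} are zero. The population losses are
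\[
\cL_\tau(u,f)=\|L_\tau u-f\|_{L^2(\Omega)}^2+\|u-u_d\|_{L^2(\Omega)}^2,\qquad \cL=\cL_0 .
\]
In particular, $\cL(u^*,f^*)=\|u^*-u_d\|^2_{L^2(\Omega)}\le\cL_\tau(u^*,f^*)$.

For $i\in\mathbb Z/N\mathbb Z$, let $X_i,Z_i$ be uniform on $\Omega$ and let $P_i,P_i'$ be copies of $P$, all independent. For $\tau>0$ and a nonempty set $J\subseteq\mathbb Z/N\mathbb Z$, the empirical loss is
\begin{equation}\label{eq:emp}
\hL(u,f)=\frac{|\Omega|}{N|J|}\sum_{i,j:\ j-i\in J}(A_{P_j}u-f)(X_i)\,(A_{P_j'}u-f)(X_i)
+\frac{|\Omega|}{N}\sum_i(u-u_d)^2(Z_i).
\end{equation}
The sum over $j\ne i$ analysed in \cite{SWYY} is the case $J=\{1,\dots,N-1\}$. The full double sum is also covered.

\subsection{The Trial Classes}
In \cite{SWYY}, the networks for $u$ are assumed to vanish on $\partial\Omega$. They, $u^*$ and $u_d$ are assumed to be bounded by $B_u$ in $W^{1,\infty}(\Omega)$, while $f^*$ and the networks for $f$ are bounded by $B_f$ in $L^\infty(\Omega)$. A full class $\cN(\cD,\cS,\cB)$ contains nonzero constants, so these conditions have to be imposed. We do so by setting
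\begin{align*}
T\phi&=\max\{-B_u\rho,\ \min\{\phi,B_u\rho\}\},\\
\cN_u&=\{T\phi:\ \phi\in\cN(\cD,\cS,\cB),\ \|\nabla\phi\|_{L^\infty(\Omega)}\le B_u\},\\
\cN_f&=\{f\in\cN(\cD,\cS,\cB):\ \|f\|_{L^\infty(\Omega)}\le B_f\}.
\end{align*}
Every $u\in\cN_u$ vanishes outside $\Omega$ and satisfies $\|u\|_{W^{1,\infty}(\R^d)}\le B_u$. A network $\phi$ that satisfies the assumption of \cite{SWYY} has $|\phi|\le B_u\rho$ in $\Omega$. For such a network, $T$ is just extension by zero.

\begin{assumption}[Boundedness]\label{ass}
The solution $u^*\in W^{1,\infty}(\Omega)$ vanishes on $\partial\Omega$, and
\[
B_u,B_f\ge\max\{1,\ \|u_d\|_{L^\infty(\Omega)},\ C_0\|u^*\|_{W^{1,\infty}}\},
\]
where $C_0=C_0(\Omega,d,\alpha,r_0)\ge2$ is fixed in the proof of Proposition \ref{prop:app}.
\end{assumption}

The conditions in \cite{SWYY} are upper bounds. They remain true when both constants are replaced by $C_0\max\{B_u,B_f\}$, and Assumption \ref{ass} then holds.

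The estimator $(\hat u,\hat f)$ is any measurable choice of a minimizer of $\hL$ over $\cN_u\times\cN_f$. From now on Assumption \ref{ass} is in force, and constants $C$ may depend on $\Omega,d,\alpha,r_0,B_u,B_f$ and $\|u^*\|_{H^2(\Omega)}$. They do not depend on $\tau$ or $\varepsilon$.

\section{Error Analysis}\label{sec:error}
\subsection{Error Decomposition}
\begin{lemma}\label{lem:op}
For $p\in\{2,\infty\}$ and $0\le\tau\le r_0$, with $C=C(d,\alpha,r_0)$,
\[
\|L_\tau w\|_p\le C\|w\|_{W^{1,p}(\R^d)},\qquad
\|(L-L_\tau)w\|_\infty\le C\tau^{1-\alpha}\|w\|_{W^{1,\infty}(\R^d)}.
\]
\end{lemma}
\begin{proof}
The two terms of $A_Pw$ have $L^p$ norms at most $2k_1r^{-1}\|\nabla w\|_p$ and $4k_2\|w\|_p$. The cutoff changes only the first term, and only when $r<\tau$. Both claims follow from $\E[r^{-1}1_{r<t}]=Ct^{1-\alpha}$, used with $t=r_0$ and $t=\tau$.
\end{proof}

\begin{proposition}\label{prop:dec}
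We have $|\cL-\cL_\tau|\le C\tau^{1-\alpha}$ on $\cN_u\times\cN_f$, and
\[
\cL_\tau(\hat u,\hat f)-\cL(u^*,f^*)\le
\underbrace{\inf_{\cN_u\times\cN_f}\cL_\tau-\cL(u^*,f^*)}_{\cE_{app}}
+2\underbrace{\sup_{\cN_u\times\cN_f}|\hL-\cL_\tau|}_{\cE_{sta}} .
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:op}, the residuals $Lu-f$ and $L_\tau u-f$ are bounded by $C$ on $\Omega$ and differ by at most $C\tau^{1-\alpha}$. This gives the first claim. For the second, every trial pair $(u,f)$ satisfies
\[
\cL_\tau(\hat u,\hat f)\le\hL(\hat u,\hat f)+\cE_{sta}\le\hL(u,f)+\cE_{sta}\le\cL_\tau(u,f)+2\cE_{sta}.\qedhere
\]
\end{proof}

\subsection{Approximation Error}
For $0<\eta\le1$, let $\Pi w$ be the step function obtained by averaging $w$ over each cube of the grid $\eta\mathbb Z^d$. Since $|\Pi w-w|\le\eta^{-d}\int_{[-\eta,\eta]^d}|\delta_yw|\,dy$, we have for $1\le p\le\infty$
\begin{equation}\label{eq:avg}
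\|\Pi w-w\|_p\le2^d\sup_{|y|\le\sqrt d\,\eta}\|\delta_yw\|_p ,
\end{equation}
which is at most $C(d)\eta\|\nabla w\|_p$ when $w\in W^{1,p}(\R^d)$. We write $\psi_h=h^{-d}\psi(\cdot/h)$.

\begin{lemma}\label{lem:net}
There is a smooth probability density $\psi$ on $\R^d$ with mean zero, decaying exponentially together with its derivatives, such that
\[
\psi_h*\Pi w\in\cN\big(2,\ C(d)\eta^{-d},\ C(d)(h^{-1}+\|w\|_\infty)\big)
\]
for all $\eta,h\in(0,1]$ and all bounded $w$ supported in $[-1,2]^d$.
\end{lemma}
\begin{proof}
As $\tanh$ is not a polynomial, $\tanh^{(d)}$ has no zero in some interval $[b-ad,b+ad]$ with $a>0$. The network $G(x)=c\tanh\big(b+a\sum_i\tanh x_i\big)$ has the mixed derivative
\[
\psi(x):=\partial_1\cdots\partial_dG(x)=c\,a^d\tanh^{(d)}\Big(b+a\sum_i\tanh x_i\Big)\prod_i\operatorname{sech}^2x_i .
\]
This function has constant sign and the required decay. Choose $c$ so that $\int\psi=1$, and translate $G$ so that $\psi$ has mean zero. For a cube $Q=z+[0,\eta]^d$, integrating once in each variable gives
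\[
(\psi_h*1_Q)(x)=\sum_{\sigma\in\{0,1\}^d}(-1)^{\sigma_1+\dots+\sigma_d}\,G\Big(\frac{x-z-\eta\sigma}{h}\Big).
\]
Each term on the right is a network with two hidden layers and at most $3d+2$ nonzero weights. Now $\Pi w$ is a combination of at most $(5/\eta)^d$ functions $1_Q$, with $|z|\le C(d)$ and coefficients bounded by $\|w\|_\infty$. Placing the corresponding networks in parallel proves the claim.
\end{proof}

\begin{proposition}\label{prop:app}
Let $u^*\in H^2(\Omega)$, $0\le\tau\le r_0$ and $0<\eta\le1$. If $\cS\ge C\eta^{-d}$ and $\cB\ge C\eta^{-1}$, then $\cE_{app}\le C\eta$.
\end{proposition}
\begin{proof}
Let $v\in H^2(\R^d)\cap W^{1,\infty}(\R^d)$ be the Stein extension of $u^*|_\Omega$. Put $g=1_\Omega L_\tau u^*$ and $h=\eta^{3/4}$, and define
\[
\phi=\psi_h*\Pi v,\qquad \bar u=T\phi,\qquad \bar f=\psi_\eta*\Pi g .
\]
By Lemmas \ref{lem:op} and \ref{lem:net}, both $\phi$ and $\bar f$ belong to $\cN(\cD,\cS,\cB)$.

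\emph{Step 1: the solution.} Write $\phi-v=e_1+e_2$, where $e_1=\psi_h*v-v$ and $e_2=\psi_h*(\Pi v-v)$. Since $\psi$ has mean zero, $|\int e^{-i\omega\cdot x}\psi(x)\,dx-1|\le C\min\{|\omega|,|\omega|^2\}$. Plancherel's identity and \eqref{eq:avg} give
\[
\|e_1\|_2\le Ch^2=C\eta^{3/2},\qquad\|\nabla e_1\|_2\le Ch,\qquad\|e_2\|_\infty\le C\eta .
\]
The function $\Pi v-v$ has mean zero on each cube. With $k=\partial_i\psi_h(x-\cdot)$, the cases $p=1$ and $p=\infty$ of \eqref{eq:avg} therefore give
\[
|\partial_ie_2(x)|=\Big|\int(k-\Pi k)(\Pi v-v)\Big|\le C(d)\frac{\eta^2}{h^2}\|\nabla v\|_\infty=C(d)\,\eta^{1/2}\|\nabla v\|_\infty .
\]
In particular $\|\nabla\phi\|_\infty\le C(d)\|\nabla v\|_\infty\le B_u$ if $C_0$ is large enough, so $\bar u\in\cN_u$.

Because $|u^*|\le B_u\rho/2$, we have $|\bar u-u^*|\le|e_1+e_2|$ in $\Omega$. For the same reason, $|e_1|+|e_2|\ge\rho/2$ on the set $F=\{x\in\Omega:\bar u(x)\ne\phi(x)\}$. Thus every point of $F$ satisfies $|e_1|>\eta$ or $\rho\le C\eta$. By Chebyshev's inequality and \eqref{eq:strip}, $|F|\le\eta^{-2}\|e_1\|_2^2+C\eta\le C\eta$. Since $\nabla\bar u=\nabla\phi$ almost everywhere in $\Omega\setminus F$, we obtain
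\begin{equation}\label{eq:u}
\|\bar u-u^*\|_2\le C\eta,\qquad
\|\nabla(\bar u-u^*)\|_2^2\le\|\nabla(e_1+e_2)\|_{L^2(\Omega)}^2+4B_u^2|F|\le C\eta .
\end{equation}

\emph{Step 2: the source.} By Lemma \ref{lem:op}, $\|\bar f\|_\infty\le\|g\|_\infty\le B_f$ if $C_0$ is large enough, so $\bar f\in\cN_f$. Consider the property
\begin{equation}\label{eq:half}
\|w\|_\infty\le C\quad\text{and}\quad\|\delta_yw\|_2\le C|y|^{1/2}\ \text{ for all }y .
\end{equation}
It is preserved by products. It holds for $1_\Omega$ by \eqref{eq:strip}, and for $v$ and $\nabla v$ because they lie in $H^1\cap L^\infty$. Hence it holds for $u^*=1_\Omega v$ and $\nabla u^*=1_\Omega\nabla v$. As $L_\tau$ commutes with $\delta_y$, Lemma \ref{lem:op} gives \eqref{eq:half} for $L_\tau u^*$, and hence for $g$. By \eqref{eq:avg},
\begin{equation}\label{eq:f}
\|\bar f-g\|_2\le\|\Pi g-g\|_2+\int\psi(y)\,\|\delta_{-\eta y}g\|_2\,dy\le C\eta^{1/2}.
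\end{equation}

Finally, Lemma \ref{lem:op}, \eqref{eq:u} and \eqref{eq:f} yield
\[
\cL_\tau(\bar u,\bar f)-\cL(u^*,f^*)\le\big(\|L_\tau(\bar u-u^*)\|_2+\|g-\bar f\|_2\big)^2+4B_u\|\bar u-u^*\|_2\le C\eta .\qedhere
\]
\end{proof}

\subsection{Statistical Error}
\begin{proposition}\label{prop:sta}
If $0<\tau\le r_0$ and $N\ge\tau^{-2}$, then
\[
\E\,\cE_{sta}\le C\tau^{-2}\sqrt{\frac{\cS\cD\log(2\cS\cB N)}{N}} .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: cyclic diagonals.} Put
\[
\ell_{u,f}(x,P,P',z)=|\Omega|\big[(A_Pu-f)(x)\,(A_{P'}u-f)(x)+(u-u_d)^2(z)\big].
\]
Then \eqref{eq:emp} reads
\[
\hL(u,f)=\frac1{|J|}\sum_{s\in J}\ \frac1N\sum_i\ell_{u,f}(X_i,P_{i+s},P'_{i+s},Z_i).
\]
For each fixed $s$, the $N$ arguments of $\ell_{u,f}$ are i.i.d., with a law that does not depend on $s$. Since $P$ and $P'$ are independent, $\E\ell_{u,f}=\cL_\tau(u,f)$. The supremum of an average is at most the average of the suprema, so it suffices to treat $J=\{0\}$.

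\emph{Step 2: rounding.} A hidden neuron whose incoming weights and bias all vanish has output zero. By deleting or adding such neurons, we may take every hidden layer to have width $\cS$. Round each weight towards zero to a multiple of $\gamma=N^{-1}(2\cS\cB)^{-\cD-1}$. On $[0,1]^d$ the inputs of every layer lie in $[-1,1]$, so one layer turns a maximal error $e$ into at most $\cS\cB e+\cS\gamma$. The output therefore changes by at most $(\cD+1)(\cS\cB)^{\cD+1}\gamma\le1/N$. Choosing a depth, and then a position and a value for each of $\cS$ weights, we find at most
\[
(\cD+1)\big[(\cD+1)\cS(\cS+1)(2\cB/\gamma+1)\big]^{\cS}
\]
rounded networks. Group the pairs $(T\phi,f)\in\cN_u\times\cN_f$ by the roundings of $\phi$ and $f$, and select one pair from each group. This gives $M$ pairs, with $\log(2M)\le C\cS\cD\log(2\cS\cB N)$. Since $T$ does not increase pointwise distances, every trial pair is within $2/N$ of a selected one, uniformly on $\Omega$.

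On $\Omega$ we have $|A_Pu-f|\le C\tau^{-1}$, because $u$ is $B_u$-Lipschitz. Passing to the selected pair changes $A_Pu-f$ by at most $C\tau^{-2}/N$. Hence $|\ell_{u,f}|\le K:=C\tau^{-2}$, and $\ell_{u,f}$ changes by at most $C\tau^{-3}/N\le C\tau^{-2}N^{-1/2}$.

\emph{Step 3: a finite maximum.} Let $W_1,\dots,W_M$ be the values of $\hL-\cL_\tau$ at the selected pairs. By Jensen's inequality and Hoeffding's lemma, for every $\lambda>0$,
\[
\E\max_m|W_m|\le\frac1\lambda\log\sum_m\E\big(e^{\lambda W_m}+e^{-\lambda W_m}\big)\le\frac{\log(2M)}\lambda+\frac{\lambda K^2}{2N}.
\]
The best $\lambda$ gives $K\sqrt{2\log(2M)/N}$. By Step 2, $\cE_{sta}\le\max_m|W_m|+C\tau^{-2}N^{-1/2}$, and the claim follows.
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}\label{thm:main}
Let $(u^*,f^*)$ solve \eqref{eq:pde} with $u^*\in H^2(\Omega)$, and let Assumption \ref{ass} hold. There are constants $C_1,C_2$ with the following property. If $0<\varepsilon<1$, $0<\tau\le r_0$ and
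\begin{equation}\label{eq:sizes}
\cD\ge2,\qquad\cS\ge C_1\varepsilon^{-d},\qquad\cB\ge C_1\varepsilon^{-1},\qquad
N\ge C_1\tau^{-4}\varepsilon^{-2}\cS\cD\log(2\cS\cB N),
\end{equation}
then
\begin{align}
\E\,\cL_\tau(\hat u,\hat f)-\cL(u^*,f^*)&\le\varepsilon/2,\label{eq:main1}\\
\E\,\cL(\hat u,\hat f)-\cL(u^*,f^*)&\le\varepsilon/2+C_2\tau^{1-\alpha}.\label{eq:main2}
\end{align}
In particular, for every $0<\zeta<1$, both bounds hold for the parameters \eqref{eq:original} with suitable prefactors.
\end{theorem}
\begin{proof}
Take $\eta$ to be a small constant multiple of $\varepsilon$, and take $C_1$ large. Proposition \ref{prop:app} gives $\cE_{app}\le\varepsilon/4$. Since $\tau\le r_0$, condition \eqref{eq:sizes} implies $N\ge\tau^{-2}$, and Proposition \ref{prop:sta} gives $\E\,\cE_{sta}\le\varepsilon/8$. Proposition \ref{prop:dec} now yields \eqref{eq:main1} and \eqref{eq:main2}.

The parameters \eqref{eq:original} satisfy the first three conditions in \eqref{eq:sizes}. They also satisfy $\cS\cB\le CN$, so that $\log(2\cS\cB N)\le C\sqrt N$. The last condition thus holds once $N\ge C\tau^{-8}\varepsilon^{-4-2d/(1-\zeta)}$. This is true for \eqref{eq:original}, because
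\[
4+\frac{2d}{1-\zeta}\le2+\frac{23d+16}{1-\zeta}=\frac{23d+18-2\zeta}{1-\zeta}.\qedhere
\]
\end{proof}

The proof is now complete. The two remarks below relate the result to the statement in \cite{SWYY}.

\begin{remark}\label{rem:compare}
(i) The analysis in \cite{SWYY} bounds the statistical error in expectation and treats $\hL$ as unbiased, that is, it identifies $L_\tau$ with $L$. Its conclusion is thus \eqref{eq:main1}, which holds for every cutoff. For the exact operator, \eqref{eq:main2} is below $\varepsilon$ as soon as $C_2\tau^{1-\alpha}<\varepsilon/2$. The mere existence of a trial pair with exact excess loss below $\varepsilon$ is Proposition \ref{prop:app} with $\tau=0$.

(ii) For fixed $\tau$ and the network sizes in \eqref{eq:original}, condition \eqref{eq:sizes} needs only $N$ of order $\varepsilon^{-2-d/(1-\zeta)}\log(2/\varepsilon)$. For the smallest admissible networks, it needs $N$ of order $\varepsilon^{-2-d}\log(2/\varepsilon)$.

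(iii) The prefactors of $\cS$ and $\cB$ are written $C(d)$ in \cite{SWYY}. Our exponents are strictly smaller, so any positive prefactors work once $\varepsilon$ is small. To cover all $\varepsilon\in(0,1)$ they must depend on the data, as one sees by multiplying $u^*=u_d$ by a large number.

(iv) One may prefer to postulate classes of unclipped networks that satisfy the boundedness assumption and contain $\varepsilon$-approximants of $u^*$ in $H^1$ and of $f^*$ in $L^2$. This is what the argument in \cite{SWYY} uses. Lemma \ref{lem:op} then gives $\cE_{app}\le C(\varepsilon+\tau^{1-\alpha})$ directly, and Propositions \ref{prop:dec} and \ref{prop:sta} apply unchanged to such subclasses.
\end{remark}

\begin{remark}[A bias term is necessary]\label{rem:bias}
Fix $\tau>0$ and let $u_d=u^*\neq0$, so that $\cL(u^*,f^*)=0$. The operator $H=L-L_\tau$ is a Fourier multiplier. Its symbol is a positive multiple of $\E\,q(\tau|\omega\cdot\xi|/2)$, where
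\[
q(t)=\int_0^1\frac{\sin^2(st)}{s^{1+\alpha}}\,ds-\frac{\sin^2t}{2-\alpha}.
\]
For $0<t\le\pi/2$ we have $q(t)>0$, because $\sin(st)>s\sin t$ for $0<s<1$. The integral equals $t^\alpha\int_0^ts^{-1-\alpha}\sin^2s\,ds$, which increases with $t$, so $q(t)\ge q(\pi/2)$ for larger $t$. Hence $H$ is symmetric and $\kappa:=\langle Hu^*,u^*\rangle>0$. For every trial pair,
\[
\kappa=\langle Hu^*,u^*-u\rangle+\langle u^*,Lu-f\rangle-\langle u^*,L_\tau u-f\rangle,
\]
and therefore $\kappa^2\le C\big(\cL(u,f)+\cL_\tau(u,f)\big)$. By \eqref{eq:main1}, $\E\,\cL(\hat u,\hat f)\ge\kappa^2/C-\varepsilon/2$. So with a fixed cutoff, the exact excess loss of the empirical minimizer does not tend to zero.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence rate of MC-fPINNs for the fractional inverse source problem from an explicit mollifier and Hoeffding's lemma for finitely many sample means. Two hidden layers, $O(\varepsilon^{-d})$ weights and, for a fixed cutoff, $O(\varepsilon^{-d-2}\log(2/\varepsilon))$ samples give accuracy $\varepsilon$ up to the cutoff bias. Like the original theorem, the result concerns the excess loss of exact minimizers for $0<\alpha<1$. The optimization error, the range $1\le\alpha<2$ and the reconstruction error of the source under noise are separate questions.

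\end{document}
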